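\documentclass[conference,letterpaper]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage{enumitem}
\usepackage{cite}

\newcommand{\Ex}{\mathbb{E}}
\newcommand{\pr}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cl}{cl}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\allowdisplaybreaks

\begin{document}

\title{Fixed Vaccination Plans of Quasi-Polynomial Size Nearly Match Clairvoyance in SI Epidemics with Immunization Delay}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A vaccine that acts after a delay must be allocated before anyone knows where the infection will be when it takes effect. We ask how many extra doses this ignorance costs. Consider a susceptible-infected epidemic with exponential transmission times and known sources on any connected undirected network of $n$ nodes, and a common immunization delay that is independent of the epidemic. We prove that one set of $\exp(O(\log^3(k/\eps)))$ nodes, vaccinated at time zero, saves in expectation at most $\eps n$ fewer nodes than a clairvoyant planner with $k$ doses. The bound does not depend on the network, the rates or the distribution of the delay, and the set can be found in randomized polynomial time from simulations. The exponent $3$ is optimal for $\eps=1/k$. If the fixed plan uses a vaccine that acts twice as fast, the optimal exponent is $2$. For a long deterministic delay, a small head start reduces the budget to $O(k\eps^{-3}\log(k/\eps))$. Finally, a fixed plan can need superpolynomially many doses even to compete with a policy that only observes the epidemic in real time.
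\end{abstract}

\section{Introduction}

Vaccines and software patches do not protect their recipients at once. While they take effect, the infection keeps moving, and a dose given to a node that it overtakes is lost. A planner therefore has to put a fence around a random set that has not yet been revealed.

\vspace{2pt}
\noindent\textbf{Prior Work and Motivation:} Li, Huang, Lee and Eun~\cite{Li23} formulated this problem for the susceptible-infected (SI) model. A set of $k$ nodes is vaccinated at time zero, all doses act after a common random delay, and the reward is the expected number of saved nodes. For a tree with one source, they showed that the reward is submodular and obtained a $(1\!-\!1/e)$-approximation to the best fixed set. Vuong, Lee and Eun~\cite{Vuong25} treated general graphs with a partitioning heuristic that looks for the likely boundary of the infected region. Delayed vaccination was also studied numerically in~\cite{Tolic18}. For vaccines that act immediately, there are bicriteria approximations to the best fixed set~\cite{Hayrapetyan05,Chen10} and analyses of policies that react to the epidemic~\cite{Tennenholtz17}.

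These works leave open how much is lost by fixing the set in advance. The infected region need not have a likely boundary. It may have a small fence in every realization, but a different one each time. Even the best fixed set could then be far worse than a policy that observes or foresees the epidemic. In stochastic optimization, losses of this kind are measured by adaptivity gaps~\cite{Dean08}.

The general tool for covering all small fences is the bound $4^k$ on the number of important separators of size at most $k$~\cite{Marx06,CLL09}. It ignores the dynamics and leads to plans of exponential size. For an arbitrary spreading process this is unavoidable. An infection that runs down one uniformly random branch of a binary tree to depth $k-2$ has only $k$ neighbors, but a fixed fence needs $2^{\Omega(k)}$ nodes to enclose it with constant probability.

\vspace{2pt}
\noindent\textbf{Our Contributions:} We show that an SI epidemic is far more predictable than this on every network. We assume exponential transmission times, known sources, an undirected network, and a delay that is common to all doses and independent of the epidemic. The benchmark is a \emph{clairvoyant} planner, who sees the whole future before placing $k$ doses and thus dominates every adaptive policy. Our results are the following.
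\begin{itemize}[itemsep=2pt,leftmargin=1.2em]
\item First, a fixed plan of $\exp(O(\log^3(k/\eps)))$ doses achieves the clairvoyant reward up to an additive $\eps n$, with the same delay and the same infection rates (Theorem~\ref{th:main}). We know of no earlier bound that is both subexponential in $k$ and independent of $n$.

\item Second, speed can be traded for doses. If the delay of the fixed plan is halved, $\exp(O(\log^2(k/\eps)))$ doses suffice. If all rates are at least $\lambda$ and the delay is a constant $\tau\gg\lambda^{-1}\log(k/\eps)$, then shortening it by $O(\sqrt{\tau\lambda^{-1}\log(k/\eps)})$ brings the budget down to $O(k\eps^{-3}\log(k/\eps))$.

\item Third, these plans can be computed in randomized polynomial time from simulated epidemics (Corollary~\ref{co:alg}).

\item Finally, the exponent $3$ is optimal for $\eps=1/k$, and the exponent $2$ for the halved delay is optimal for constant $\eps$. Competing with adaptive policies alone can require $k^{\Omega(\log k/\log\log k)}$ doses (Theorem~\ref{th:lower}).
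\end{itemize}
For constant $\eps$ and equal delays, we show only that the optimal exponent lies between $2$ and $3$.

The main idea is to embed many copies of the epidemic in one epidemic that runs twice as fast. We build $O(\log k)$ nested fences, each polynomially larger than the last, so that different copies cross the outermost fence at different nodes. As long as the fast epidemic can be contained with $k$ doses, only $k$ copies can have crossed. Repeating this construction logarithmically many times removes the factor of two in speed.

\section{Notation and Problem Formulation}\label{se:prelim}

Let $G=(V,E)$ be a connected undirected graph with $|V|=n$. Each ordered pair $(u,v)$ of neighbors carries an independent Poisson clock of rate $\lambda_{uv}>0$, which we call a clock \emph{at} $u$. When it rings and $u$ is infected, $v$ becomes infected. The epidemic starts from a nonempty set $A$ of sources. Let $I_t$ be the infected set at time $t$ in the absence of vaccination, and let $Z_v$ be the infection time of $v$.

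The \emph{sub-epidemic of $u$} starts from $\{u\}$ at time $Z_u$ and uses the later rings of the same clocks. At each time $t\ge Z_u$ it is contained in $I_t$. By the strong Markov property, it is a time-shifted epidemic from $\{u\}$ that is independent of $Z_u$.

The immunization time $\tau\in[0,\infty)$ has an arbitrary distribution and is independent of the clocks. If $S$ is vaccinated at time zero, the nodes of $S\setminus I_\tau$ become immune at time $\tau$, and the other doses are lost. Let $W(S,I)$ be the set of nodes $z\notin I$ such that every path from $I$ to $z$ meets $S\setminus I$. The reward of the plan $S$ is
\[
r_\tau(S):=\Ex\,|W(S,I_\tau)|.
\]
On a tree with one source this is the reward of~\cite{Li23}, except that we count every immunized node as saved. The clairvoyant reward is
\[
r^\star_\tau(k):=\Ex\max_{|S|\le k}|W(S,I_\tau)|.
\]
An \emph{adaptive policy} watches the epidemic and may give a dose at any time $t$, which then acts at time $t+\tau$. No dose acts before $\tau$, so a policy that ends up vaccinating $S$ saves only nodes of $W(S,I_\tau)$. Hence $r^\star_\tau(k)$ bounds the reward of every adaptive policy with $k$ doses. Our problem is
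\[
\mathcal{P}:\quad \text{minimize } |S| \ \text{ subject to }\ r_{\tau'}(S)\ge r^\star_\tau(k)-\eps n,
\]
where $\tau'$ is the delay of the fixed plan. The main case is $\tau'=\tau$.

We write $\partial R$ for the set of nodes outside $R$ that have a neighbor in $R$, and $x(U)=\sum_{v\in U}x(v)$ for a function $x$ on $V$. Logarithms are natural. The letter $C$ denotes a sufficiently large absolute constant, whose value may change between statements. Table~\ref{tab} lists the main symbols.

\begin{table}[t]
\caption{Notations}\label{tab}
\centering\small
\begin{tabular}{|c|l|}
\hline
$I_t$, $Z_v$ & Infected set at time $t$; infection time of $v$\\ \hline
$\tau$, $\tau'$ & Delays of the clairvoyant and of the fixed plan\\ \hline
$\Phi(X)$ & Least cost of a fence between $X$ and the target\\ \hline
$\cl(X)$ & Largest region inside such a cheapest fence\\ \hline
$\beta$ & First time at which $\Phi(I_t)>k$\\ \hline
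$\sigma(R)$ & First time at which $I_t\not\subseteq R$\\ \hline
\end{tabular}
\end{table}

\section{Main Results}\label{se:results}

We first protect a single target node when doses have arbitrary prices. We then pass to the total reward by duality, which is where the prices are used, and finally give an algorithm.

\subsection{Cost of a Fence}

Fix a target $z\in V$, prices $c:V\to\{1,2,\dots\}$ and an integer $k\ge2$. The price of $z$ itself may be far above $k$. Define
\[
\Phi(X):=\min\{c(\partial R): X\subseteq R\subseteq V\setminus\{z\}\},
\]
with $\Phi(X)=\infty$ if $z\in X$. The next lemma collects standard properties of minimum cuts.

\begin{lemma}\label{le:cut}
On subsets of $V\setminus\{z\}$, the function $\Phi$ is monotone and submodular, with $\Phi(\emptyset)=0$. The minimum defining $\Phi(X)$ is attained by a unique largest set $\cl(X)$. Call sets of this form \emph{closed}. For $R=\cl(X)$ and any $Y\subseteq V$:
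\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item $c(\partial R)=\Phi(R)=\Phi(X)$ and $\Phi(R\cup Y)=\Phi(X\cup Y)$;
\item if $Y\not\subseteq R$, then $\Phi(R\cup Y)\ge\Phi(R)+1$;
\item $|Y\cap\partial R|\le\Phi(Y)$.
\end{enumerate}
Moreover, $\cl$ is monotone under inclusion.
\end{lemma}
\begin{proof}
The function $c(\partial R)=c(R\cup\partial R)-c(R)$ is a coverage function minus an additive one, so it is submodular. Applying this to two minimizers shows that $\Phi$ is submodular, and that a union of minimizers for $X$ is again a minimizer.

For (i), we have $\Phi(X)\le\Phi(R)\le c(\partial R)=\Phi(X)$. The second identity follows from submodularity applied to $R$ and $X\cup Y$. For (ii), if $\Phi(R\cup Y)=\Phi(R)$, then a minimizer for $R\cup Y$ is one for $X$, and so lies in $R$. For (iii), assume $z\notin Y$ and let $R'=\cl(Y)$. Then
\[
c(\partial R)\le c(\partial(R\cup R'))\le c(\partial R\setminus R')+c(\partial R'),
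\]
so $c(\partial R\cap R')\le\Phi(Y)$. Lastly, if $X\subseteq Y$, then $\Phi(\cl(Y)\cup\cl(X))=\Phi(\cl(Y))$ by (i), and hence $\cl(X)\subseteq\cl(Y)$ by (ii).
\end{proof}

In particular, $\Phi$ is subadditive, and $|\partial R|\le\Phi(R)$ for closed $R$. We next show that a cheap random set, outside one moderately cheap region, is unlikely to meet any given cheap set. The potential argument is in the spirit of correlation rounding~\cite{RT12}.

\begin{lemma}\label{le:spread}
Let $X$ be a random set with $\Phi(X)\le k$, and let $\eta>0$. There is a closed set $F$ with $\Phi(F)\le k/\eta$ such that
\[
\pr\{X\cap Y\not\subseteq F\}\le\eta k
\]
for every fixed set $Y$ with $\Phi(Y)\le k$.
\end{lemma}
\begin{proof}
Choose $F\subseteq V\setminus\{z\}$ to minimize
\[
\eta\Phi(F)+\Ex[\Phi(F\cup X)-\Phi(F)].
\]
By Lemma~\ref{le:cut}(i), we may take $F$ closed. Comparing with $\emptyset$ gives $\eta\Phi(F)\le k$. Comparing with $F\cup Y$ gives
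\begin{align*}
\Ex[\Phi(F\cup X)&+\Phi(F\cup Y)-\Phi(F\cup X\cup Y)]-\Phi(F)\\
&\le\eta\,(\Phi(F\cup Y)-\Phi(F))\le\eta k.
\end{align*}
By submodularity, the left side is at least $\Ex[\Phi(F\cup(X\cap Y))]-\Phi(F)$. By Lemma~\ref{le:cut}(ii), this is at least $\pr\{X\cap Y\not\subseteq F\}$.
\end{proof}

\subsection{Comparison with a Faster Epidemic}

For an epidemic from any nonempty source set, define
\[
\beta:=\inf\{t:\Phi(I_t)>k\},\quad \sigma(R):=\inf\{t:I_t\not\subseteq R\}.
\]
The clairvoyant can save $z$ at cost $k$ only if $\tau<\beta$. The fixed fence $\partial R$ saves $z$ whenever $z\notin R$ and $\tau<\sigma(R)$. We thus want a cheap $R$ for which $\sigma(R)$ is not much smaller than $\beta$. The following lemma is the key step.

\begin{lemma}\label{le:double}
Let $\delta\in(0,1/2]$. Every closed set $R$ is contained in a closed set $R^+$ with
\[
\Phi(R^+)\le \exp\big(C\log^2(k/\delta)\big)\,\Phi(R)
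\]
and the following property. The epidemic from any nonempty $B\subseteq R$ can be coupled with a variable $\beta'$, distributed as $\beta/2$, so that $\beta'\le\beta$ and $\pr\{\sigma(R^+)<\beta'\}\le\delta$.
\end{lemma}
\begin{proof}
\textbf{Part I: the fences.} Set $L=\lceil\log_2(2k/\delta)\rceil$, $\eta=\delta4^{-L}k^{-3}$ and $R_0=R$. The \emph{truncation} of an epidemic is the largest of its states with $\Phi\le k$, or $\emptyset$ if there is none. Here $\Phi$ is always computed in $G$.

Given $R_{j-1}$ and $u\in\partial R_{j-1}$, let $X_u$ be the truncation of an epidemic from $\{u\}$ in the graph $G-R_{j-1}$. Let $F_u$ be the set that Lemma~\ref{le:spread} gives for $X_u$ and $\eta$, and put
\[
R_j:=\cl\Big(R_{j-1}\cup\bigcup_{u\in\partial R_{j-1}}F_u\Big).
\]
Then $\Phi(R_j)\le(1+k/\eta)\Phi(R_{j-1})$. So $R^+:=R_L$ satisfies the cost bound. It does not depend on $B$.

\textbf{Part II: the copies.} Take two independent families of clocks, colored $0$ and $1$. For $a\in\{0,1\}^L$, let $I^a$ be the epidemic from $B$ that uses color $a_j$ at the nodes of $R_j\setminus R_{j-1}$, for $1\le j\le L$, and color $0$ at all other nodes. Each $I^a$ has the law of the original epidemic.

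The \emph{fast} epidemic from $B$ uses both colors everywhere. It contains every $I^a$, and its rates are doubled. Let $\beta'$ be the first time at which its value of $\Phi$ exceeds $k$. Then $\beta'$ is distributed as $\beta/2$, and it is at most the time $\beta$ of each copy.

\textbf{Part III: two copies rarely meet.} Fix $a\ne a'$ and an index $j$ with $a_j\ne a'_j$. Let $\theta$ be the first time at which $I^a$ and $I^{a'}$ share a node outside $R_j$. We claim that
\begin{equation}\label{eq:meet}
\pr\{\Phi(I^a_\theta)\le k,\ \Phi(I^{a'}_\theta)\le k\}\le k^3\eta.
\end{equation}
Call a clock \emph{inner} if it is at a node of $R_{j-1}$, and \emph{outer} otherwise. Before $\theta$, no outer clock can act on both copies. Indeed, they use different colors on $R_j\setminus R_{j-1}$, and each node outside $R_j$ is infected in at most one of them.

Let $J=I^a$, and let $J'$ be defined as $I^{a'}$ but with fresh, independent outer clocks. The Markov chains $(I^a,I^{a'})$ and $(J,J')$ have the same transition rates from every pair of sets whose intersection lies in $R_j$. They therefore have the same law up to and including time $\theta$, and it suffices to prove \eqref{eq:meet} for $(J,J')$.

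Let $u_i$ be the $i$th node of $\partial R_{j-1}$ infected by $J$. Let $X^i$ be the truncation of its sub-epidemic in $G-R_{j-1}$, run with the clocks of $J$. Put $X^i=\emptyset$ if there is no such node. Define $Y^i$ in the same way from $J'$.

Suppose that the event in \eqref{eq:meet} occurs, and let $v\notin R_j$ be the shared node. The chain of infections that reaches $v$ in $J$ leaves $R_{j-1}$ for the last time by infecting some $u_i$. Lemma~\ref{le:cut}(iii) gives $i\le k$. At time $\theta$, the sub-epidemic of $u_i$ in $G-R_{j-1}$ contains $v$ and is a subset of $J_\theta$. Hence $v\in X^i$. Likewise, $v\in Y^l$ for some $l\le k$.

Now fix $i$ and $l$, and condition on all inner clocks and all fresh clocks. This determines $J'$ and $Y^l$. The time at which $J$ infects $u_i$ is a stopping time for the outer clocks of $J$, which are independent of the conditioning. So, given also $u_i=u$, the set $X^i$ has the law of $X_u$. Since $F_u\subseteq R_j$, Lemma~\ref{le:spread} yields $\pr\{X^i\cap Y^l\not\subseteq R_j\}\le\eta k$. Summing over $i,l\le k$ proves \eqref{eq:meet}.

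\textbf{Part IV: counting.} By \eqref{eq:meet}, with probability at least $1-4^Lk^3\eta/2=1-\delta/2$, no two copies share a node outside $R_L$ before $\beta'$. A copy that leaves $R_L$ before $\beta'$ infects a node of $\partial R_L$. By Lemma~\ref{le:cut}(iii), the fast epidemic infects at most $k$ such nodes before $\beta'$. So on this event, at most $k$ copies leave $R_L$ before $\beta'$. By averaging, some fixed copy does so with probability at most $k2^{-L}+\delta/2\le\delta$. This copy and $\beta'$ form the required coupling.
\end{proof}

\subsection{Removing the Factor of Two}

Lemma~\ref{le:double} holds for all initial states in $R$ at once. We can therefore apply it again whenever a fence is crossed.

\begin{lemma}\label{le:sharp}
Let $\gamma\in(0,1/2]$ and $\Phi(\{u\})\le k$. There is a closed set $U_u\ni u$ with $\Phi(U_u)\le\exp(C\log^2k\,\log(1/\gamma))$ such that the epidemic from $\{u\}$ satisfies
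\[
\pr\{\sigma(U_u)<(1-\gamma)\beta\}\le2\gamma.
\]
\end{lemma}
\begin{proof}
The mean of $\beta$ is finite, since $\beta\le Z_z$, and it can only decrease when the source set grows. For any source set, the Markov property thus gives $\Ex(\beta-t)_+\le\pr\{\beta>t\}\,\Ex\beta$. This has two standard consequences. Integrating over $t$, and using $\beta\le t+(\beta-t)_+$, respectively, we get
\begin{equation}\label{eq:nbu}
\Ex\beta^2\le2(\Ex\beta)^2,\qquad \pr\{\beta\le t\}\,\Ex\beta\le t.
\end{equation}
Apply Lemma~\ref{le:double} with $\delta=1/8$. By Cauchy--Schwarz and \eqref{eq:nbu},
\[
\Ex\min(\beta,\sigma(R^+))\ge\Ex\beta'-\sqrt{\delta\,\Ex[(\beta')^2]}\ge\tfrac14\Ex\beta.
\]
So for every nonempty source set inside $R$,
\begin{equation}\label{eq:contract}
\Ex(\beta-\sigma(R^+))_+\le\tfrac34\Ex\beta.
\end{equation}

Let $U^0=\cl(\{u\})$ and
\[
U^{i+1}:=\big(\cl(U^i\cup\{v\in\partial U^i:\Phi(\{v\})\le k\})\big)^+.
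\]
Each step multiplies $\Phi$ by at most $\exp(C\log^2k)$. Write $\sigma_i=\sigma(U^i)$. On $\{\sigma_i<\beta\}$, the state at time $\sigma_i$ is a subset of $U^i$ together with one node $v\in\partial U^i$, and $\Phi(\{v\})\le k$. On the complement, $(\beta-\sigma_{i+1})_+=0$. The strong Markov property and \eqref{eq:contract} give
\[
\Ex(\beta-\sigma_{i+1})_+\le\tfrac34\Ex(\beta-\sigma_i)_+.
\]
Let $m$ be the least integer with $(3/4)^m\le\gamma^3$, and put $U_u=U^m$. If $\sigma_m<(1-\gamma)\beta$, then $\beta\le\gamma\Ex\beta$ or $\beta-\sigma_m>\gamma^2\Ex\beta$. As $\Ex\beta>0$, each event has probability at most $\gamma$, by \eqref{eq:nbu} and Markov's inequality.
\end{proof}

It remains to show that the delay is unlikely to end inside the short window left by Lemma~\ref{le:sharp}. This is part (i) of the next lemma. Part (ii) is needed only for long delays, and is an exponential form of a martingale bound of Aldous~\cite{Aldous16}.

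\begin{lemma}\label{le:time}
Let $\gamma\in(0,1)$, $D\ge0$ and $\pr\{Z_v>D\}\ge\gamma$.
\begin{enumerate}[label=(\roman*),leftmargin=2em]
\item For every $s\ge0$,
\[
\pr\{(1-\gamma)s\le D-Z_v<s\}\le\gamma\log(1/\gamma).
\]
\item If all rates are at least $\lambda$, and $D'\ge0$ satisfies $\sqrt{\lambda D'}\le\sqrt{\lambda D}-2\sqrt{\log(1/\gamma)}$, then $\pr\{Z_v\le D'\}\le\gamma$.
\end{enumerate}
\end{lemma}
\begin{proof}
(i) The time $Z_v$ is distributed as the distance from $A$ to $v$ when the ordered pairs of neighbors have independent exponential lengths $\xi$. This distance is a minimum of linear functions of $\xi$, so the set $\{(\xi,t):\xi\ge0,\ Z_v(\xi)>t\}$ is convex. The density of $\xi$ is log-concave. Pr\'ekopa's theorem~\cite{Prekopa73} states that marginals of log-concave functions are log-concave. Hence $H(t):=-\log\pr\{Z_v>t\}$ is convex on $\mathbb{R}$. It is also nonnegative and nondecreasing. The probability in (i) equals
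\begin{align*}
&e^{-H(D-s)}-e^{-H(D-(1-\gamma)s)}\\
&\quad\le H\big(\gamma D+(1-\gamma)(D-s)\big)-H(D-s)\le\gamma H(D),
\end{align*}
and $H(D)\le\log(1/\gamma)$.

(ii) Rescale time so that $\lambda=1$. Let $g(I)$ be the expected time needed to infect $v$ from the state $I$, and let $\mu=g(A)>0$. A neighbor of $I$ is infected within expected time $1$, so each transition lowers $g$ by some $\Delta\in[0,1]$. While $v$ is healthy, first-step analysis shows that these decrements, weighted by their rates, sum to $1$. Since $e^{\alpha\Delta}-1\le\Delta(e^\alpha-1)$, the process
\[
\exp\big(\alpha(\mu-g(I_t))-(e^\alpha-1)\min(t,Z_v)\big)
\]
is a supermartingale for every real $\alpha$. For $t>0$, choose $e^\alpha=\sqrt{\mu/t}$. Markov's inequality bounds $\pr\{Z_v\le t\}$ for $t\le\mu$, and $\pr\{Z_v>t\}$ for $t\ge\mu$, by
\[
\exp(-\alpha\mu+(e^\alpha-1)t)\le\exp\big(-(\sqrt\mu-\sqrt t)^2\big),
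\]
where we used $-\alpha\le e^{-\alpha}-1$. The hypothesis on $D$ now forces $\sqrt\mu\ge\sqrt D-\sqrt{\log(1/\gamma)}$. Thus $\sqrt\mu-\sqrt{D'}\ge\sqrt{\log(1/\gamma)}$, and the lower tail bound gives the claim.
\end{proof}

\subsection{Protecting a Single Target}

\begin{theorem}\label{th:single}
Let $k\ge2$ and $\eps\in(0,1/2]$. For every target $z$ and all prices $c$, there is a set $R\not\ni z$ with $c(\partial R)\le Q$ and
\begin{equation}\label{eq:single}
\pr\{I_{\tau'}\subseteq R\}\ge\pr\{\Phi(I_\tau)\le k\}-\eps
\end{equation}
in each of the following cases.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item $\tau'=\tau$ and $Q=\exp(C\log^2k\,\log(k/\eps))$.
\item $\tau'=\tau/2$ and $Q=\exp(C\log^2(k/\eps))$.
\item All rates are at least $\lambda$, the delays are constants with $\sqrt{\lambda\tau'}\le\sqrt{\lambda\tau}-C\sqrt{\log(k/\eps)}$, and $Q=k$.
\end{enumerate}
\end{theorem}
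\begin{proof}
Let $\gamma=(\eps/(3k))^2$. For $D\ge0$, consider the set of nodes that are almost certainly infected by time $D$,
\[
K_D:=\{v:\pr\{Z_v>D\}<\gamma\}\supseteq A.
\]
Call $D$ \emph{feasible} if $\Phi(K_D)\le k$.

Suppose that $D$ is not feasible. Start from $Y=\emptyset$ and, while $\Phi(Y)\le k$, add a node of $K_D\setminus\cl(Y)$. Each addition raises $\Phi(Y)$. So we reach a set $Y\subseteq K_D$ with $|Y|\le k+1$ and $\Phi(Y)>k$, and therefore
\begin{equation}\label{eq:infeasible}
\pr\{\Phi(I_D)\le k\}\le\pr\{Y\not\subseteq I_D\}\le(k+1)\gamma\le\eps.
\end{equation}
For feasible $D$, let $P_D=\cl(K_D)$. Then $|\partial P_D|\le k$, and every $u\in\partial P_D$ has $\pr\{Z_u>D\}\ge\gamma$.

\textbf{Case (a).} The sets $P_D$ are nested and closed, with $1\le\Phi(P_D)\le k$. By Lemma~\ref{le:cut}(ii), at most $k$ of them are distinct. Let $R$ be the closure of the union of all $P_D$ and of the sets $U_u$ of Lemma~\ref{le:sharp}, taken over all feasible $D$ and all $u\in\partial P_D$ with $\Phi(\{u\})\le k$. There are at most $k^2$ such nodes $u$, so $c(\partial R)\le Q$.

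Let $D$ be feasible, and suppose that $\Phi(I_D)\le k$ but $I_D\not\subseteq R$. A chain of infections from $A$ to $I_D\setminus R$ passes through some $u\in\partial P_D$, and $\Phi(\{u\})\le k$. By time $D$, the sub-epidemic of $u$ has left $U_u$ but still has $\Phi\le k$. Let $\sigma_u$ and $\beta_u$ be its times $\sigma(U_u)$ and $\beta$, measured from its start. Then
\[
\sigma_u\le D-Z_u<\beta_u.
\]
For a fixed $u$, the pair $(\sigma_u,\beta_u)$ is independent of $Z_u$. By Lemma~\ref{le:sharp}, and Lemma~\ref{le:time}(i) with $s=\beta_u$, this event has probability at most $2\gamma+\gamma\log(1/\gamma)\le3\sqrt\gamma=\eps/k$. Summing over $u$ gives
\[
\pr\{\Phi(I_D)\le k,\ I_D\not\subseteq R\}\le\eps.
\]
By \eqref{eq:infeasible}, this holds for infeasible $D$ as well. Since $R$ does not depend on $D$, averaging over $D=\tau$ proves \eqref{eq:single}.

\textbf{Case (b).} If $\Phi(A)>k$, take $R=\emptyset$. Otherwise take $R=\cl(A)^+$ from Lemma~\ref{le:double}, with $\delta=\eps$. For every $D$,
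\[
\pr\{\sigma(R)\le D/2\}\le\pr\{\beta'\le D/2\}+\eps=\pr\{\beta\le D\}+\eps.
\]
Averaging over $D=\tau$ and taking complements proves \eqref{eq:single}.

\textbf{Case (c).} If $\tau$ is not feasible, take $R=\emptyset$ and use \eqref{eq:infeasible}. Otherwise take $R=P_\tau$. By Lemma~\ref{le:time}(ii), the infection reaches $\partial R$ by time $\tau'$ with probability at most $k\gamma\le\eps$.
\end{proof}

\subsection{The Total Reward}

The clairvoyant may save different nodes in different realizations, and the fences of Theorem~\ref{th:single} depend on the target. Their union could be of size $n$. We use the prices to make the targets share their fences.

\begin{theorem}\label{th:main}
Let $k\ge1$ and $\eps\in(0,1/2]$. For every instance of the model in Section~\ref{se:prelim}, there is a set $S$ with
\[
r_{\tau'}(S)\ge r^\star_\tau(k)-\eps n
\]
whose size is bounded as follows.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
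\item If $\tau'=\tau$, then $|S|\le\exp(C\log^3(k/\eps))$.
\item If $\tau'=\tau/2$, then $|S|\le\exp(C\log^2(k/\eps))$.
\item If all rates are at least $\lambda$ and the delays are constants with $\sqrt{\lambda\tau'}\le\sqrt{\lambda\tau}-C\sqrt{\log(k/\eps)}$, then $|S|\le Ck\eps^{-3}\log(k/\eps)$.
\end{enumerate}
\end{theorem}
\begin{proof}
We prove the statement with error $5\eps n$, which suffices after rescaling $\eps$. Write $p^\star=r^\star_\tau(k)/n$. We may assume $p^\star>5\eps$. Let $k'=\lceil2k/\eps\rceil$, let $Q$ be the bound of Theorem~\ref{th:single} for $k'$ and $\eps$, and let $M=Q/\eps$.

\textbf{Part I: a fractional plan.} For each target $z$, let $\pi_z$ be a distribution on sets $R\not\ni z$. Define
\begin{align*}
p(\pi)&:=\frac1n\sum_z\sum_R\pi_z(R)\,\pr\{I_{\tau'}\subseteq R\},\\
x_\pi(v)&:=\max_z\pi_z\{R:v\in\partial R\}.
\end{align*}
Let $\mathcal{Y}$ be the set of arrays $y_z(v)\ge0$ with $\frac1n\sum_zy_z(v)=1$ for every $v$. Then
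\[
x_\pi(V)=\max_{y\in\mathcal{Y}}\frac1n\sum_z\sum_R\pi_z(R)\,y_z(\partial R).
\]

Fix $y\in\mathcal{Y}$. Give target $z$ the prices $c_z(v)=1+\lfloor y_z(v)\rfloor$, and let $\Phi_z$ be the corresponding fence cost. In every realization, the clairvoyant's set $S^\star$ satisfies $\frac1n\sum_zc_z(S^\star)\le2k$. So at most $\eps n$ targets have $c_z(S^\star)>k'$.

If $z\in W(S^\star,I_\tau)$, then the set of nodes reachable from $I_\tau$ without meeting $S^\star\setminus I_\tau$ avoids $z$, and its boundary lies in $S^\star$. In that case $\Phi_z(I_\tau)\le c_z(S^\star)$. It follows that
\[
\frac1n\sum_z\pr\{\Phi_z(I_\tau)\le k'\}\ge p^\star-\eps.
\]
Theorem~\ref{th:single} now gives sets $R_z\not\ni z$ with $y_z(\partial R_z)\le c_z(\partial R_z)\le Q$ and
\[
\frac1n\sum_z\Big(\pr\{I_{\tau'}\subseteq R_z\}-\frac{y_z(\partial R_z)}M\Big)\ge p^\star-3\eps.
\]
This holds for every $y\in\mathcal{Y}$. The payoff is affine in each of $\pi$ and $y$, and both range over polytopes. By the minimax theorem, there is a $\pi$ with
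\[
p(\pi)-x_\pi(V)/M\ge p^\star-3\eps>0.
\]
Put $x=x_\pi$. Then $x(V)\le M$ and $p(\pi)\ge p^\star-3\eps$.

For a nonempty set $I$, define
\[
f_x(I,z):=\min\Big\{1,\ \min_Px(P\setminus I)\Big\},
\]
where $P$ ranges over the node sets of paths from $I$ to $z$. If $I\subseteq R$ and $z\notin R$, every such path contains a node of $\partial R$, and this node is not in $I$. Hence $f_x(I,z)\ge\pi_z\{R:I\subseteq R\}$, and so
\begin{equation}\label{eq:frac}
\Ex\sum_zf_x(I_{\tau'},z)\ge r^\star_\tau(k)-3\eps n.
\end{equation}

\textbf{Part II: rounding.} We use region growing~\cite{GVY96}, which was applied to vaccination without delay in~\cite{Chen10}. The argument works for any $x\ge0$ with $x(V)\le M$. Let $\kappa=(2/\eps)\log(2M/\eps)$.

Choose a node $o$ of the current graph, which is initially $G$. Let $d(v)$ be the least $x$-weight of a path from $o$ to $v$ in this graph, counting both ends. For $\rho>0$, define the ball and its shell by
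\[
B_\rho=\{v:d(v)<\rho\},\quad \Sigma_\rho=\{v:d(v)-x(v)<\rho\le d(v)\}.
\]
The shell contains the boundary of the ball in the current graph, and $o\in B_\rho\cup\Sigma_\rho$. Also,
\[
w(\rho):=\int_0^\rho|\Sigma_s|\,ds\le x(B_\rho\cup\Sigma_\rho).
\]
Some $\rho\in(0,\eps]$ satisfies $|\Sigma_\rho|\le\kappa\,x(B_\rho\cup\Sigma_\rho)$. Otherwise $w'\ge1$ and $w'>\kappa w$ almost everywhere on this interval, which gives $w(\eps)>(\eps/2)e^{\kappa\eps/2}=M$, a contradiction. Add $\Sigma_\rho$ to $S$, delete $B_\rho\cup\Sigma_\rho$, and repeat until no node is left. Then $|S|\le\kappa M$, which gives the three size bounds.

Each component of $G-S$ lies in one ball. So any two of its nodes are joined in $G$ by a path of weight less than $2\eps$. Suppose that $z\notin I$ and $z\notin W(S,I)$. Take a path from $I$ to $z$ that avoids $S\setminus I$. Its part after the last visit to $I$ lies in $G-S$, so $z$ shares a component of $G-S$ with a neighbor of $I$. Hence $f_x(I,z)<2\eps$. For $z\in I$ we have $f_x(I,z)=0$. Thus, for every nonempty $I$,
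\begin{equation}\label{eq:round}
|W(S,I)|\ge\sum_zf_x(I,z)-2\eps n.
\end{equation}
Combining \eqref{eq:frac} and \eqref{eq:round} completes the proof.
\end{proof}

\subsection{Algorithm}

The nested fences serve only to show that a good fractional plan exists. To find one, it is enough to simulate the epidemic and solve a linear program, as in Algorithm~\ref{algo}.

\begin{algorithm}[t]
\small
\SetKwInOut{Input}{Input}
\SetKwInOut{Output}{Output}
\Input{$G$, $k$, $\eps$, a sampler for $I_{\tau'}$}
\Output{$S$}
Set $M$ as in the proof of Theorem~\ref{th:main}\\
Draw $N=\lceil Cn/\eps^2\rceil$ independent samples $I^{(1)},\dots,I^{(N)}$ of $I_{\tau'}$\\
Maximize $\sum_{i,z}f_x(I^{(i)},z)$ over $x\ge0$ with $x(V)\le M$\\
Round $x$ to $S$ by region growing
\caption{Fixed Plan from Simulations}\label{algo}
\end{algorithm}

\begin{corollary}\label{co:alg}
Given a sampler for $I_{\tau'}$, Algorithm~\ref{algo} with parameter $\eps/7$ runs in time polynomial in $n$, $\log k$ and $1/\eps$. With probability at least $1-2^{-n}$, it returns a set as in Theorem~\ref{th:main}.
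\end{corollary}
\begin{proof}
With one distance label for each sample and node, Line 3 is a linear program of polynomial size. Each rounding step needs to test only $O(n)$ radii.

Consider a run with parameter $\eps$. Apply Hoeffding's inequality to $|W(S,I_{\tau'})|$ for each of the $2^n$ sets $S$, and to the sum in \eqref{eq:frac} for the one $x$ found there. With probability at least $1-2^{-n}$, all these sample means are within $\eps n$ of their expectations. The optimum in Line 3, divided by $N$, is then at least $r^\star_\tau(k)-4\eps n$. By \eqref{eq:round}, the output has reward at least $r^\star_\tau(k)-7\eps n$.
\end{proof}

\section{Discussions on Tightness}\label{se:lower}

The three logarithmic factors in Theorem~\ref{th:main}(a) come from the growth in cost per fence, the number of fences in Lemma~\ref{le:double}, and the number of repetitions in Lemma~\ref{le:sharp}. We now show that none of them can be dropped in general.

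\begin{theorem}\label{th:lower}
There is a constant $c_0>0$ such that, for all large $k$, each of the following holds on some network with one source, unit rates and a deterministic delay $\tau$. Here $o(1)$ refers to $k\to\infty$.
\begin{enumerate}[label=(\alph*),leftmargin=2em]
\item Every $S$ with $|S|\le\exp(c_0\log^3k)$ has $r_\tau(S)<r^\star_\tau(k)-n/k$.
\item We have $r^\star_\tau(k)=(1-o(1))n$, but every $S$ with $|S|\le\exp(c_0\log^2k)$ has $r_\tau(S)\le r_{\tau/2}(S)=o(1)\,n$.
\item An adaptive policy with $k$ doses has reward $(1-o(1))n$, but every $S$ with $|S|\le\exp(c_0\log^2k/\log\log k)$ has $r_\tau(S)=o(1)\,n$.
\end{enumerate}
\end{theorem}

All three networks have the same form. Take a tree of height $\ell$, rooted at the source, in which each node of depth $j<\ell$ has $b_j$ children. Add a \emph{population} of further nodes, each adjacent to every leaf. We choose its size last, so that the tree and the vaccinated nodes form an arbitrarily small fraction $\zeta$ of the network.

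Let $T_j$ be the first time at which a node of depth $j$ is infected. Until $T_\ell$ the epidemic stays in the tree, so we may compute on the tree alone. If $T_\ell>D$, vaccinating $\partial I_D$ saves the population. Thus
\begin{equation}\label{eq:clair}
r^\star_D(k)/n\ge\pr\{T_\ell>D,\ |I_D|\max_jb_j\le k\}-\zeta.
\end{equation}
By symmetry, the first infected node of depth $j$ is uniform and independent of $T_j$. If $T_j\le D$ and the subtree of this node contains no node of $S$, then no unvaccinated member of the population is saved. Thus
\begin{equation}\label{eq:static}
r_D(S)/n\le\pr\{T_j>D\}+\frac{|S|}{b_0\cdots b_{j-1}}+\zeta.
\end{equation}

We use two elementary facts. First, a given downward path of $i$ edges is traversed within time $t$ with probability at most $t^i/i!$. Second, consider the \emph{greedy path}, which always moves to the first child to be infected. Started at depth $j$, its steps take independent exponential times with rates $b_j,b_{j+1},\dots$. We begin with the two simpler parts.

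\subsection{Constant Branching}

\begin{proof}[Proof of Theorem~\ref{th:lower}(b)]
Let $h=\lfloor(\log k)/5\rfloor$, $b_j=2^h$, $\ell=20h$ and $\tau=4h2^{-h}$. The expected number of nodes of depth $i$ infected by time $\tau$ is at most $(4h)^i/i!$. Hence $\pr\{T_\ell\le\tau\}\le(e/5)^{20h}$, and on the tree
\[
\pr\{2^h|I_\tau|>k\}\le2^he^{4h}/k=o(1).
\]
So \eqref{eq:clair} gives the clairvoyant bound. The greedy path and Chebyshev's inequality give $\pr\{T_h>\tau/2\}\le1/h$. By \eqref{eq:static}, every $S$ with $|S|\le2^{h^2}/h$ has $r_{\tau/2}(S)/n\le2/h+\zeta$. Finally, $r_\tau(S)\le r_{\tau/2}(S)$ because $W(S,I)$ shrinks as $I$ grows.
\end{proof}

\subsection{Observation Without Foresight}

\begin{proof}[Proof of Theorem~\ref{th:lower}(c)]
Let $h$ be the largest integer for which $b:=(2h)^{h+2}$ satisfies $b^2\le k$. Take $b_j=b$ for $j<h$, $b_h=1$, $\ell=h+1$ and $\tau=2h/b$. Whenever a node is infected, the policy vaccinates all its children, as long as doses remain.

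Consider this policy on the tree with an unlimited supply. A child of an infected node is infected with probability at most $\tau$. So the expected number of nodes of depth $j\le h$ that are ever infected is at most $(2h)^j$. A leaf is infected with probability at most $(2h)^h\tau=1/(2h)$, and the expected number of doses is at most $2b(2h)^h=o(k)$. With probability $1-o(1)$, the policy therefore stays within its budget and saves the population.

As before, $\pr\{T_h>\tau\}\le1/h$. By \eqref{eq:static}, every $S$ with $|S|\le b^h/h$ has $r_\tau(S)/n\le2/h+\zeta$. Since $\log k=\Theta(h\log h)$, we have $\log(b^h/h)=\Theta(\log^2k/\log\log k)$.
\end{proof}

\subsection{Accelerating Growth}

To gain the third logarithm, we let the branching double every $h$ levels. The infection then grows a long, thin finger. Barlow, Pemantle and Perkins~\cite{BPP97} studied such fingering on trees with geometrically increasing rates. We need a quantitative version, which we prove directly.

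\begin{proof}[Proof of Theorem~\ref{th:lower}(a)]
For a large integer $h$, let $\ell=h^2$ and $b_j=2^{h+\lfloor j/h\rfloor}\le4^h$.

\textbf{Part I: the infected set is small until a leaf is reached.} We show that there is a $\Lambda=e^{O(h)}$ such that
\begin{equation}\label{eq:thin}
\Ex\big[|I_D|\,\mathbf{1}\{T_\ell>D\}\big]\le\Lambda\quad\text{for all }D\ge0.
\end{equation}
Call a node $v\in I_D$ of depth $j<\ell$ \emph{early} if $D-Z_v\ge h/(12b_j)$, and \emph{late} otherwise.

Given its infection time, an early node has a leaf of its subtree infected by time $D$ with probability at least $q:=\frac12\,201^{-7h}$. To see this, follow the greedy path from it. Each of the first $7h$ steps takes time at most $1/(200b_j)$ with probability at least $1/201$. Since $b_{j+i}\ge2^{\lfloor i/h\rfloor}b_j$, the remaining steps, if any, have total mean at most $h/(64b_j)$. They thus take at most $h/(32b_j)$ with probability at least $1/2$. The claim follows because $7/200+1/32<1/12$.

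The \emph{cluster} of a late node consists of the node and the late descendants joined to it by paths of late nodes. Condition on the infection time of a late node of depth $j$. For $i\le h$, it has at most $(2b_j)^i$ descendants $i$ levels below, and on average at most $(h/6)^i/i!$ of them lie in $I_D$. These bounds sum to at most $e^{h/6}$, and the one for $i=h$ is at most $(e/6)^h\le1/2$. By induction from the bottom of the tree, in steps of $h$ levels, every cluster has conditional mean size at most $2e^{h/6}$.

The \emph{group} of an early node consists of the node and the clusters of its late children. Its conditional mean size is at most $\Gamma:=1+2\cdot4^he^{h/6}$. On $\{T_\ell>D\}$, the set $I_D$ is covered by the groups and, if the root is late, by the cluster of the root.

Condition on all infection times at depth $j$, and suppose that $s\ge1$ nodes at this depth are early. Their subtrees evolve independently. One of their groups contributes to \eqref{eq:thin} only if the other $s-1$ subtrees have no leaf infected by time $D$. Their total expected contribution is therefore at most $s\Gamma(1-q)^{s-1}\le\Gamma/q$. Summing over $j$ proves \eqref{eq:thin} with $\Lambda=\Gamma(1+\ell/q)$.

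\textbf{Part II: choosing the delay.} The greedy path gives $\Ex T_\ell\le2h2^{-h}\le1/2$, so $\pr\{T_\ell\le1\}\ge1/2$. Let $m=\lceil2\cdot16^h\Lambda\rceil$, and divide $(0,1]$ into $m$ cells of the form $(t,t+1/m]$.

Suppose that $T_{\ell-1}$ and $T_\ell$ both lie in the cell starting at $t$. Then $T_\ell>t$, and the infection travels down two consecutive edges from some node of $I_t$ within this cell. By \eqref{eq:thin} and the Markov property, this has probability at most $16^h\Lambda/(2m^2)$. The sum over all cells is at most $1/4$. So with probability at least $1/4$, the interval $[T_{\ell-1},T_\ell)$ contains the left end of a cell. Some left end $\tau$ therefore satisfies
\[
\pr\{T_{\ell-1}\le\tau<T_\ell\}\ge\frac1{4m}.
\]

\textbf{Part III: comparing the rewards.} Since $m$ and $\Lambda$ are $e^{O(h)}$, we can choose $h=\Theta(\log k)$ with $k\ge16m\,4^h\Lambda$. By \eqref{eq:clair}, \eqref{eq:thin} and Markov's inequality,
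\[
r^\star_\tau(k)/n\ge\pr\{T_{\ell-1}>\tau\}+\frac1{4m}-\frac1{16m}-\zeta.
\]
Let $|S|\le2^{h(\ell-1)}/(16m)$, which is $\exp(\Omega(h^3))$. Then \eqref{eq:static} with $j=\ell-1$ gives
\[
r_\tau(S)/n\le\pr\{T_{\ell-1}>\tau\}+\frac1{16m}+\zeta.
\]
The difference is at least $1/(8m)-2\zeta\ge2/k-2\zeta$, which exceeds $1/k$ for small $\zeta$.
\end{proof}

\section{Conclusion}

For an SI epidemic with known sources and a common immunization delay, quasi-polynomially many doses placed at time zero can replace complete knowledge of the future, up to an additive loss of $\eps n$. This holds on every connected undirected network. In the worst case, the required budget is $\exp(\Theta(\log^3k))$ for $\eps=1/k$. It is $\exp(\Theta(\log^2k))$ for constant $\eps$ if the fixed plan has a vaccine that acts twice as fast. Two questions remain open: the exact exponent for constant $\eps$ and equal delays, and whether a similar bound holds when each dose has its own independent delay.

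\begin{thebibliography}{99}

\bibitem{Li23}
S.~Li, X.~Huang, C.-H. Lee, and D.~Y. Eun, ``Controlling epidemic spread under immunization delay constraints,'' arXiv:2307.06889, 2023.

\bibitem{Vuong25}
M.~P. Vuong, C.-H. Lee, and D.~Y. Eun, ``Effective delayed patching for transient malware control on networks,'' arXiv:2510.27137, 2025.

\bibitem{Tolic18}
D.~Toli\'c, K.-K. Kleineberg, and N.~Antulov-Fantulin, ``Simulating SIR processes on networks using weighted shortest paths,'' \emph{Sci. Rep.}, vol.~8, 2018, arXiv:1612.08629.

\bibitem{Hayrapetyan05}
A.~Hayrapetyan, D.~Kempe, M.~P\'al, and Z.~Svitkina, ``Unbalanced graph cuts,'' in \emph{ESA}, 2005.

\bibitem{Chen10}
P.-A. Chen, M.~David, and D.~Kempe, ``Better vaccination strategies for better people,'' in \emph{ACM EC}, 2010.

\bibitem{Tennenholtz17}
G.~Tennenholtz, C.~Caramanis, and S.~Mannor, ``The stochastic firefighter problem,'' arXiv:1711.08237, 2017.

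\bibitem{Dean08}
B.~C. Dean, M.~X. Goemans, and J.~Vondr\'ak, ``Approximating the stochastic knapsack problem: The benefit of adaptivity,'' \emph{Math. Oper. Res.}, vol.~33, no.~4, pp. 945--964, 2008.

\bibitem{Marx06}
D.~Marx, ``Parameterized graph separation problems,'' \emph{Theor. Comput. Sci.}, vol. 351, no.~3, pp. 394--406, 2006.

\bibitem{CLL09}
J.~Chen, Y.~Liu, and S.~Lu, ``An improved parameterized algorithm for the minimum node multiway cut problem,'' \emph{Algorithmica}, vol.~55, no.~1, pp. 1--13, 2009.

\bibitem{RT12}
P.~Raghavendra and N.~Tan, ``Approximating CSPs with global cardinality constraints using SDP hierarchies,'' in \emph{ACM-SIAM SODA}, 2012.

\bibitem{Aldous16}
D.~J. Aldous, ``Weak concentration for first passage percolation times on graphs and general increasing set-valued processes,'' arXiv:1604.06418, 2016.

\bibitem{Prekopa73}
A.~Pr\'ekopa, ``On logarithmic concave measures and functions,'' \emph{Acta Sci. Math. (Szeged)}, vol.~34, pp. 335--343, 1973.

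\bibitem{GVY96}
N.~Garg, V.~V. Vazirani, and M.~Yannakakis, ``Approximate max-flow min-(multi)cut theorems and their applications,'' \emph{SIAM J. Comput.}, vol.~25, no.~2, pp. 235--251, 1996.

\bibitem{BPP97}
M.~T. Barlow, R.~Pemantle, and E.~A. Perkins, ``Diffusion-limited aggregation on a tree,'' \emph{Probab. Theory Relat. Fields}, vol. 107, pp. 1--60, 1997.

\end{thebibliography}

\end{document}
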